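# Non-Signaling and Entanglement-Assisted Capacity of Gaussian Channels with Noisy Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Elia bounded the capacity of Gaussian channels with Gaussian feedback noise by a log-determinant program. We give two limits on improving their result. First, for every nonsingular forward noise, their bound is the exact capacity when the terminals share a non-signaling box that the decoder uses after transmission ends. Second, we construct $k$ parallel channels with noise of period two on which shared entanglement increases capacity, although both links are classical. We find the feedback gain with and without entanglement in a limit where the power, the feedback noise and part of the forward noise vanish together, and then $k\to\infty$. In this limit, entanglement is worth exactly a halving of the feedback noise variance. The gains are small in absolute terms, but their ratio is unbounded, also on scalar channels with periodic noise.

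## I. Introduction

The forward link and the feedback link studied here are
$$Y_i=X_i+W_i,\qquad Z_i=Y_i+V_i,\qquad i=1,2,\dots$$
Letters lie in $\mathbb R^k$, and $k=1$ is the model of Li and Elia [1]. The noises $W^n\sim\mathcal N(0,K_w)$ and $V^n\sim\mathcal N(0,K_v)$ are independent and need not be stationary. We assume $K_w>0$. The encoder chooses $X_i$ from a uniform message $M$ and $Z^{i-1}$, subject to $\sum_{i\le n}\mathbb E|X_i|^2\le nP$.

Without feedback, the capacity $C^0$ is given by water-filling. With perfect feedback, Cover and Pombra [2] found the $n$-block capacity and Kim [3] its stationary limit; see also [4]. With noisy feedback, linear schemes were studied in [5], [6]. Li and Elia [1] conditioned on $V^n$ and obtained the general upper bound
$$\bar C_n=\max_{B,K_s}\frac1{2n}\log\frac{\det\big(K_s+(I+B)K_w(I+B)^T\big)}{\det K_w}.\tag{1}$$
Here $K_s\ge0$, $B$ is strictly block lower triangular, and $\operatorname{tr}(K_s+B(K_w+K_v)B^T)\le nP$. They computed the stationary limit and conjectured that it is achievable.

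We examine (1) by letting the terminals share correlations that cannot carry messages. On a discrete memoryless channel, neither entanglement [7] nor general non-signaling correlation [8] increases capacity. The closest work to ours is that of Yao and Jafar on discrete channels whose state is known to the encoder. They showed that non-signaling assistance is as good as revealing the state to the decoder [9], [10]. They also showed that entanglement can increase capacity when the state is known causally [11].

In this paper, we first adapt the method of [8], [9] to show that (1) is attained by non-signaling codes whose decoder acts after transmission ends. Hence no converse valid for those codes improves it. Our main result is an example with periodic noise in which the ordinary, entangled and non-signaling capacities all differ, and in which we determine all three asymptotically. There, a converse valid for entangled codes must overstate the ordinary feedback gain by an arbitrarily large factor.

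The example reduces feedback coding to noise-resistant rounding, whose connection with the surface area of tilings is known [12]. The new step is that entanglement lets a *multiple* tiling serve as a rounding scheme, so the cells can be nearly spherical. It uses slowly rotating measurement bases, as in the quantum strategy for the odd cycle game [13]. The converse for ordinary codes applies the Gaussian multi-bubble theorem [14].

*Notations:* Logarithms are natural. $\Phi$ is the standard normal distribution function and $\gamma$ is standard Gaussian measure. We put $\eta(a)=-a\log a$ and $\tau=\int_{\mathbb R}\eta(\Phi(z))\,dz$.

## II. Preliminaries

This section defines the three classes of codes and states two results that we use.

**Definition 1.** An *ordinary code* is an encoder and a decoder that may share randomness. In an *entangled code* they also share a quantum state of any finite dimension. The encoder obtains $X_i$ by a measurement on its half, chosen from $(M,X^{i-1},Z^{i-1})$. The decoder obtains $\hat M$ by a measurement on its half, chosen from $Y^n$.

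**Definition 2.** A *non-signaling code* consists of a causal kernel
$$\kappa_m(dx\|z)=\prod_i\kappa(dx_i|m,x^{i-1},z^{i-1})$$
and a decision kernel $\psi(\hat m|m,x,z,y)$, applied after time $n$. We require that $\int\psi(\hat m|m,x,z,y)\,\kappa_m(dx\|z)$ does not depend on $(m,z)$.

Thus neither terminal's output law depends on the other terminal's inputs. Entangled codes have this property. The three capacities therefore satisfy $C^0\le C^{\rm o}\le C^{\rm e}\le C^{\rm ns}$.

Below, $Q$ denotes classical data together with a finite-dimensional quantum system. For classical $J$ and $Y$ we write $H(J|Q)=H(J)-I(J;Q)$ and $h(Y|Q)=h(Y)-I(Y;Q)$, where $I$ is the Holevo information. Also $D(\omega\|\rho)=\operatorname{tr}\omega(\log\omega-\log\rho)$.

**Lemma 1** [15]. For matrices $0\le\omega\le\rho$,
$$D(\omega\|\rho)=\operatorname{tr}(\omega-\rho)+\int_0^1\operatorname{tr}(\lambda\rho-\omega)_+\frac{d\lambda}{\lambda}.$$

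In [15] the integral is $\int_{\mathbb R}\operatorname{tr}((1-t)\omega+t\rho)_-\,|t|^{-1}(t-1)^{-2}dt$. When $\omega\le\rho$, only $t<0$ contributes, and we substitute $t=-\lambda/(1-\lambda)$.

**Definition 3.** A *soft partition* is a finite family of measurable functions $\pi_j:\mathbb R^k\to[0,1]$ with sum one. It is a *partition* if each $\pi_j$ is an indicator. Its perimeter is
$$\operatorname{Per}(\pi)=\sum_j\sup_{|f|\le1}\int\pi_j(u)\big(\langle u,f(u)\rangle-\operatorname{div}f(u)\big)\,\gamma(du),$$
where $f$ ranges over smooth compactly supported vector fields.

Each term is the total variation of $\pi_j$ weighted by the Gaussian density. It is lower semicontinuous in $L^1(\gamma)$, and it equals $\int|\nabla\pi_j|\,d\gamma$ for Lipschitz $\pi_j$.

**Lemma 2** [14]. Let $2\le q\le m$, and prescribe positive Gaussian measures for a partition of $\mathbb R^m$ into $q$ cells. For suitable reals $w_j$, the cells $\{\xi:\xi_j+w_j=\max_{i\le q}(\xi_i+w_i)\}$ have these measures and minimize the perimeter.

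## III. A Lower Bound on the N-block Non-Signaling Capacity

We first show that (1) is attained to within $O(n^{-1/2})$ (Theorem 1), and then pass to the limit (Corollary 1).

**Theorem 1.** Let $K_w>0$, $K_v\ge0$, $L\ge2$ and $0<\delta<1$.

1. If $\log L\le n\bar C_n-\sqrt{2nk/\delta}$, some non-signaling code with $L$ messages has error probability at most $\delta$.
2. Every non-signaling code with $L$ messages and error probability at most $\delta$ satisfies $(1-\delta)\log L\le n\bar C_n+\log2$.

*Proof.* Let $f_W$ be the density of $W=W^n$. Given $M=m$ and $V=v$, the law of $(X,Y)$ is
$$\kappa_m(dx\|y+v)\,f_W(y-x)\,dy.\tag{2}$$

For part 1, take an optimizer of (1). For every message use the kernel $\kappa$ of $X=S+B(Z-X)$, where $S\sim\mathcal N(0,K_s)$. By (2), the density of $Y$ given $V=v$ is
$$f(y|v)=\int f_W(y-x)\,\kappa(dx\|y+v).$$
Define $\mathcal A(z,y)=\{x:f_W(y-x)\ge Lf(y|z-y)\}$. Markov's inequality gives $\alpha:=\kappa(\mathcal A(z,y)\|z)\le1/L$.

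Let the decision be $m$ with probability one if $x\in\mathcal A(z,y)$, and with probability $(1/L-\alpha)/(1-\alpha)$ otherwise. Spread the remaining probability evenly over the other messages. After averaging over $x$, the decision is uniform for every $(m,z,y)$. So the code is non-signaling.

An error requires $\log(f_W(W)/f(Y|V))<\log L$. The left side equals $n\bar C_n+(\chi_1^2-\chi_2^2)/2$, where each $\chi_i^2$ is chi-squared with $nk$ degrees of freedom. Its variance is at most $2nk$, and Chebyshev's inequality gives part 1.

For part 2, note that $X_i$ depends on the noises only through $W^{i-1}+V^{i-1}$. Since the noises are Gaussian, the linear regression of $X_i$ on $(W,V)$ involves only these sums. Hence $X=S+B(W+V)$, with $B$ strictly block lower triangular and $S$ uncorrelated with $(W,V)$. With $K_s=\mathbb ESS^T$, the pair $(B,K_s)$ is feasible in (1).

Replace $f_W(y-x)$ in (2) by the density of $\mathcal N(Bv,\,K_s+(I+B)K_w(I+B)^T)$ at $y$. The divergence of the true law from this new law is $n$ times the objective of (1). Under the new law $(Y,V)$ is independent of $M$, so Definition 2 gives $\Pr(\hat M=M)=1/L$. Data processing for this event proves the claim. ∎

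**Corollary 1.** If $K_w>0$ for all $n$, then $C^{\rm ns}=\liminf_n\bar C_n$. For the stationary scalar channels of [1, Theorem 3], this is the spectral formula given there.

**Remark 1.** Part 2 with $K_v=0$ shows that assistance does not improve on the Cover–Pombra rate for perfect feedback. Its proof with $B=0$ shows the same for water-filling without feedback.

**Remark 2.** One could also require that the joint law of $(X^i,\hat M)$ not depend on $z_i,\dots,z_n$. Part 1 is not claimed for that smaller class.

## IV. The Capacity with and without Entanglement

We now give the example and its limiting capacities (Theorem 2), and then transfer it to scalar channels (Corollary 2).

Fix $\nu>0$ and $k\ge2$. For small $p>0$ put
$$P=\frac{kp}2,\qquad\varepsilon=p^3,\qquad\sigma=\frac{\nu P}{\tau\sqrt k}.\tag{3}$$
Channel uses come in independent pairs. In each pair,
$$Y_1=X_1+\varepsilon U,\qquad Y_2=X_2+U+\varepsilon G,\qquad Z_i=Y_i+\varepsilon\sigma V_i,\tag{4}$$
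where $U,G,V_1,V_2$ are independent standard Gaussian vectors in $\mathbb R^k$. These are $k$ parallel copies of a scalar channel with white feedback noise. Before choosing $X_2$, the encoder learns
$$N=(Z_1-X_1)/\varepsilon=U+\sigma V_1.$$

For each class of codes define the normalized gain $g=2(C-C^0)/P$. Put
$$F(\nu)=\max_{r\ge0}\Big(\frac{r^2}{1+r^2}-\nu r\Big).$$

**Theorem 2.** For the channel (3)–(4), let $p\to0$ and then $k\to\infty$, with $\nu>0$ fixed. Then
$$g^{\rm o}\to F(\sqrt2\,\nu),\qquad g^{\rm e}\to F(\nu),\qquad g^{\rm ns}\to1.$$
The limit in $p$ may be read as either $\liminf$ or $\limsup$.

The parameter $\nu$ affects only the feedback noise. So in this limit, entanglement has the same effect as halving the variance of that noise.

The proof uses four lemmas, which are proved in the Appendix. The first two give achievability.

**Definition 4.** A *$d$-fold tiling* is a family of convex polytopes $K_j$ with marked points $t_j$ that covers almost every point of $\mathbb R^k$ exactly $d$ times. It must consist of the $\ell\mathbb Z^k$-translates of finitely many representatives, for some $\ell>0$. Summing over the representatives, put
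$$A=\frac1{d\ell^k}\sum_j\operatorname{area}(\partial K_j),\qquad D=\frac1{d\ell^k}\sum_j\int_{K_j}|y-t_j|^2dy.$$

The product $A^2D$ is invariant under scaling.

**Lemma 3.** For $k\ge2$ there is a $1$-fold tiling with $A^2D\le2k^2$. For some $d$ there is a $d$-fold tiling with $A^2D\le k^2$.

**Lemma 4.** Fix a $d$-fold tiling and $\zeta>0$. There are projective measurements $\{\Pi_j(y)\}$ on $\mathbb C^d$, defined for almost every $y$ and periodic up to relabeling, with two properties. The projector $\Pi_j(y)$ has rank one for $y\in K_j$ and is zero otherwise. For all small $s$, and $V$ standard Gaussian,
$$h_s(y):=\frac1d\sum_j\operatorname{tr}\eta\big(\mathbb E\,\Pi_j(y+sV)\big)$$
has mean at most $(\tau A+\zeta)s$ over a period.

The other two lemmas give the converse. A *rule* is a measurable family of positive semidefinite matrices $\rho_1(y),\dots,\rho_q(y)$ whose sum is a fixed density matrix $\rho$. It specifies the joint state of a label $J$ and a system $Q$ when $N=y$. It is *deterministic* if the matrices are scalars in $\{0,1\}$.

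**Lemma 5.** Fix $k$ and $q$. Take a sequence of rules, of any finite dimensions, along which $\sigma\to0$ and $H(J|U,Q)/(\tau\sigma)\to b<\infty$. Along a subsequence, the functions $\Pr(J=j|U=\cdot)$ converge in $L^1(\gamma)$ to a soft partition $\pi$ with $\operatorname{Per}(\pi)\le b$. If the rules are deterministic, $\pi$ is a partition.

**Lemma 6.** Draw $J$ from $\pi(U)$. As $k\to\infty$, uniformly over soft partitions $\pi$ and points $t_j$,
$$1-\frac{\mathbb E|t_J-U|^2}k-\frac{\nu\operatorname{Per}(\pi)}{\sqrt k}\le F(\nu)+o(1).$$
For partitions, $F(\nu)$ can be replaced by $F(\sqrt2\,\nu)$.

*Proof of Theorem 2.* Here $Y$ and $W$ refer to one pair of uses, and $o(p)$ terms are for fixed $k$ and $\nu$. Put $R_0=\frac k2\log(p/\varepsilon^4)$. The noise covariance of each coordinate has determinant $\varepsilon^4$ and largest eigenvalue in $[1,1+2\varepsilon^2]$. Water-filling therefore gives $2C^0=R_0+o(p)$.

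We begin with three entropy relations. Suppose $\mathbb E\langle X_1,U\rangle=\mathbb E\langle X_2,G\rangle=0$, as holds for every causal encoder. Let $\mathcal E=\mathbb E|X_1|^2+\mathbb E|X_2|^2$ and $T=(1-p)X_2/p$. Then, uniformly in the encoder,
$$\begin{aligned}
h(Y)-h(W)&\overset{(a)}\le R_0+\frac{\mathbb E|X_1|^2-kp}{2p}+\mathbb E\langle X_2,U\rangle+\frac12\mathbb E|X_2|^2+o(p)\\
&\overset{(b)}\le R_0+\frac{\mathcal E-kp}{2p}+P\Big(1-\frac{\mathbb E|T-U|^2}k\Big)+o(p).
\end{aligned}\tag{5}$$
Step (a) compares $Y_1$ with $\mathcal N(0,pI)$ and $Y_2$ with $\mathcal N(0,I)$. In (b), completing the square gives the term in $T$ with an extra factor $1/(1-p)$. Removing this factor costs $O(p^2)$, because the bracket is at most one.

Next fix $\beta\in(0,1]$. Suppose $X_2=p(\beta N+S)$, where $S$ is independent of the noises and $\mathbb E|S|^2=k\beta(1-\beta)$. Let $X_1$ be an independent white Gaussian vector that brings the total energy to $kp$. Its variance per coordinate is $p-p^2(\beta+\beta^2\sigma^2)$, so
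$$\begin{aligned}
h(Y|V_1)-h(W)&\ge h(X_1)+h\big((1+p\beta)U\big)-h(W)\\
&=R_0+\beta P+o(p).
\end{aligned}\tag{6}$$

Finally, suppose that $Q$ contains $X_1$ and is independent of the noises of the pair, and that $G$ is independent of $(Q,U,X_2)$. Given $Q$, the output $Y_1$ determines $U$. Hence
$$I(Q;Y)=h(Y)-h(W)-I(X_2;X_2+\varepsilon G\,|\,U,Q).\tag{7}$$

*Non-signaling codes.* The quantity $n\bar C_n$ is the maximum of $h(Y^n|V^n)-h(W^n)$ over linear Gaussian inputs. Summing (5) over pairs bounds it above, and (6) with $\beta=1$ bounds it below. Corollary 1 gives $g^{\rm ns}\to1$.

*Achievability.* Fix $r>0$ and let $\beta=r^2/(1+r^2)$. Take a tiling from Lemma 3 and scale it so that $D=k\beta(1-\beta)$. Then $\beta A\le\theta r\sqrt k$, where $\theta=\sqrt2$ for the $1$-fold tiling and $\theta=1$ for the multiple tiling.

Each pair uses a fresh maximally entangled state of local dimension $d$. Call the decoder's half $Q_0$. A code letter is $a=(X_1,\Delta,\Gamma)$, with independent components. The dither $\Delta$ is uniform on a period cube, as in [17]. The unitary $\Gamma$ is uniform on the $d^2$ Weyl operators.

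The encoder sets $y=\beta N+\Delta$ and measures $\{(\Gamma\Pi_j(y)\Gamma^*)^T\}$. On outcome $J$ it sends $X_2=p(t_J-\Delta)$. The outcome is uniform among the $d$ tiles containing $y$, and it leaves $Q_0$ in the state $\Gamma\Pi_J(y)\Gamma^*$.

Given the noises, $y$ is uniform modulo the period. So $S=t_J-y$ is independent of the noises and $\mathbb E|S|^2=D$. Choose $X_1$ as in (6). Then
$$\begin{aligned}
I(a;Y,Q_0)&\overset{(a)}=I(a,Q_0;Y)\\
&\overset{(b)}\ge R_0+\beta P-H(J|U,a,Q_0)+o(p)\\
&\overset{(c)}\ge R_0+P(\beta-\theta\nu r)-\zeta\sigma+o(p).
\end{aligned}$$
Step (a) holds because $I(a;Q_0)=0$, and averaging over $\Gamma$ gives $I(Y;Q_0)=0$. Step (b) uses (6) and (7). For (c), the conditional entropy is the mean of $h_{\beta\sigma}$, so Lemma 4 and (3) apply.

The map $a\mapsto(Y,Q_0)$ is a memoryless classical-quantum channel. After fine quantization of $Y$, the coding theorem with input cost [16] achieves every rate below $I(a;Y,Q_0)$ per pair at the same mean energy. For $d=1$ the code is ordinary. Letting $p\to0$, then $\zeta\to0$, and optimizing over $r$ gives both lower bounds, for every $k\ge2$.

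*Converse.* Let $Q_0$ be the decoder's system together with the shared randomness. For pair $b$, let $Q_b$ consist of $M$, $Q_0$, all inputs, outputs and feedback of earlier pairs, and the first input of pair $b$. Fano's inequality and the Holevo bound give
$$(1-\delta)\log L-\log2\le I(M;Y^n,Q_0)\le I(M,Q_0;Y^n)\le\sum_bI(Q_b;Y_{(b)}),$$
where $Y_{(b)}$ is the output of pair $b$. Relations (5) and (7) apply to each term. The terms $(\mathcal E-kp)/2p$ have a nonpositive sum. It remains to bound
$$\Upsilon=1-\frac{\mathbb E|T-U|^2}k-\frac1PI(X_2;X_2+\varepsilon G\,|\,U,Q_b).$$
Since $F\ge0$, we may assume $\Upsilon\ge0$. In particular $\mathbb E|T-U|^2\le k$.

Fix $\zeta\in(0,1)$. Choose a cube, with nearest-point map $\operatorname{cl}$, and a mesh $m>0$ such that
$$(\mathbb E|U-\operatorname{cl}U|^2)^{1/2}+m\sqrt k\le\zeta.$$
For an offset $o\in[0,m)^k$, quantize $y$ to $m\lfloor(\operatorname{cl}y+o)/m\rfloor$ coordinatewise. All values lie in a finite set $\{t_1,\dots,t_q\}$ that does not depend on $o$, $p$ or the code.

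Let $J$ and $\hat J$ be the labels of $T$ and $T+(1-p)\varepsilon G/p$. Averaging over $o$ shows that some offset has $\Pr(J\ne\hat J)\le kp^2/m$. For that offset, Fano's inequality gives $H(J|\hat J)=o(p)$. Data processing and the triangle inequality now yield
$$I(X_2;X_2+\varepsilon G|U,Q_b)\ge H(J|U,Q_b)-o(p),\qquad \mathbb E|t_J-U|^2\le\mathbb E|T-U|^2+3k\zeta.$$
By (3),
$$\Upsilon\le1-\frac{\mathbb E|t_J-U|^2}k-\frac{\nu}{\sqrt k}\,\frac{H(J|U,Q_b)}{\tau\sigma}+3\zeta+o(1).\tag{8}$$

Given the classical part of $Q_b$, the label is produced by a rule, because the encoder's choice of measurement cannot change the decoder's average state. For ordinary codes we may regard all randomness as shared, so the rule is deterministic. Thus (8) is bounded by its supremum over the corresponding rules.

Choose rules approaching the upper limit of this supremum as $p\to0$. We may assume that $H(J|U,Q)/\sigma$ converges to a finite limit, since otherwise the bound is negative. Lemma 5 supplies a limit $\pi$. The distortions converge as well, because the label probabilities are bounded and converge in $L^1(\gamma)$. Lemma 6, whose bound is uniform in the points $t_j$, now applies. Letting $\zeta\to0$ and $k\to\infty$ gives both upper bounds. ∎

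**Corollary 2.** The limits of Theorem 2 also hold for a family of real scalar channels, with gains measured per block and divided by $kp/2$. Their noises consist of independent identically distributed blocks of length $3k$ with nonsingular covariances. In particular, for every $c\ge1$ some such channel satisfies
$$C^{\rm ns}-C^0>C^{\rm e}-C^0>c\,(C^{\rm o}-C^0).$$

The proof is in the Appendix.

## V. Numerical Results

The table evaluates the limits in Theorem 2. The bound of Li and Elia gives the value $1$ in every column.

| $\nu$ | 0.1 | 0.2 | 0.3 | $1/\sqrt8$ | 0.4 | 0.5 |
|---|---|---|---|---|---|---|
| Ordinary, $F(\sqrt2\nu)$ | 0.52 | 0.27 | 0.08 | 0 | 0 | 0 |
| Entangled, $F(\nu)$ | 0.61 | 0.40 | 0.24 | 0.17 | 0.11 | 0 |

Since $\max_r r/(1+r^2)=1/2$, we have $F(\nu)>0$ exactly when $\nu<1/2$. For $1/\sqrt8\le\nu<1/2$, feedback is therefore useless to ordinary codes at leading order, while entangled codes still gain from it.

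## VI. Conclusion

The bound of Li and Elia is the exact capacity for the non-signaling codes of Definition 2. Any improvement must therefore use a property that those codes lack. In our example, even the constraints obeyed by entangled codes leave a gap of 3 dB in feedback noise. The example uses periodic, nearly singular noise and large $k$. We do not know whether entanglement helps on a stationary scalar channel.

## VII. Appendix

### A. Proof of Lemma 3

Take a Poisson process with one point per unit ball on average. Form its Voronoi cells, marked by their nuclei. The distance from a fixed point to its nucleus exceeds $r$ with probability $e^{-r^k}$. Its mean square is $\Gamma(1+2/k)\le1$, where $\Gamma$ is now Euler's function.

Count each facet twice. By the Mecke and coarea formulas, the mean boundary area per unit volume is (see also [19])
$$\mathbb E|e-e'|\int_0^\infty(kr^{k-1})^2e^{-r^k}dr=k\,\Gamma(2-1/k)\,\mathbb E|e-e'|<\sqrt2\,k.$$
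Here $e,e'$ are independent uniform unit vectors, the directions from a boundary point to its two nuclei.

Restrict the cells to a cube of side $\ell$ and repeat periodically. This adds $2k/\ell$ to the mean of $A$. For large $\ell$, some realization has $2A/(\sqrt2k)+D\le3$. The arithmetic–geometric mean inequality then gives $A^2D\le2k^2$.

For the second claim, let $K$ be a full-dimensional zonotope with integer generators, marked by its center. It can be dissected into translates of parallelepipeds spanned by its generators [18]. Each of these is a fundamental domain of a sublattice of $\mathbb Z^k$. Hence the $\mathbb Z^k$-translates of $K$ form a $d$-fold tiling with $d=\operatorname{vol}K$.

The support function of a ball is proportional to the spherical average of $|\langle e,\cdot\rangle|$. Approximating this average by finite sums with rational vectors shows that rescaled zonotopes of this kind converge to a ball. Volume, area and second moment are continuous on convex bodies. So $A^2D$ approaches the value for the ball, which is $k^3/(k+2)<k^2$. ∎

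### B. Proof of Lemma 4

Cut a period cube along the hyperplanes of all facets that meet it, and repeat periodically. This divides space into convex *chambers*, each contained in exactly $d$ tiles. Call a $(k-1)$-dimensional intersection of two chambers a *wall*. All choices below are made periodically.

Give each chamber an orthonormal basis of $\mathbb C^d$ labeled by its tiles. For each wall $f$, order its two chambers. Choose a unitary $e^{iH_f}$ that carries the first basis to the second and preserves their common labels.

Choose a compact set $f'$ in the relative interior of $f$, containing almost all of its area. Choose a smooth function $\chi_f$ equal to one on $f'$. Take the supports disjoint and small enough to meet no other wall.

In each chamber, rotate the basis by $\exp(i\sum_f\chi_f(y)H_f)$, summing over the walls for which that chamber is first. Let $\Pi_j(y)$ project onto the rotated vector labeled $j$. These projectors are smooth up to the boundary of each chamber. Across $f'$, the projectors of common labels are continuous.

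Let $r(y)$ be the distance from $y$ to the walls. Taylor's formula, $\mathbb EV=0$ and the Gaussian tail bound give
$$\|\mathbb E\,\Pi_j(y+sV)-\Pi_j(y)\|\le c\big(s^2+e^{-r(y)^2/4s^2}\big).$$
Also $\eta(a)\le c\min(a,1-a)^{3/4}$. Boundedly many tiles lie within distance one of $y$, and the others contribute $O(s^2)$ in total. Therefore
$$h_s(y)\le cs^{3/2}+ce^{-r(y)^2/8s^2}.\tag{9}$$

For almost every $y$, the nearest wall point $y_0$ is interior to a wall. Write $y=y_0+sze$, with $e$ the unit normal of that wall. As $s\to0$ with $(y_0,z)$ fixed,
$$h_s(y)\to\frac1d\sum_j\operatorname{tr}\eta\big(\Phi(z)\Pi_j^++\Phi(-z)\Pi_j^-\big),\tag{10}$$
where $\Pi_j^\pm$ are the one-sided limits at $y_0$.

On $f'$, common labels contribute zero to (10). A label present on only one side contributes $\eta(\Phi(\pm z))/d$, whose integral over $z$ is $\tau/d$.

Off $f'$, (10) is at most the binary entropy of $\Phi(z)$. Indeed, it is the entropy of the label given the quantum system, and that entropy vanishes if the side is also given. Its integral is thus at most $2\tau$.

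By (9), dominated convergence applies to $(h_s-cs^{3/2})_+$ in the coordinates $(y_0,z)$. The upper limit of the mean of $h_s/s$ is therefore at most
$$\tau A+2\tau\ell^{-k}\sum_f\operatorname{area}(f\setminus f'),$$
with the sum over one period. Choose the sets $f'$ so that the last term is below $\zeta$. ∎

### C. Proof of Lemma 5

Put $\omega_j(u)=\mathbb E\rho_j(u+\sigma V_1)$ and $a_{j,s}(u)=\Pr(\operatorname{tr}\rho_j(u+\sigma V_1)>s)$ for $0<s<1$. Then
$$\int_0^1a_{j,s}(u)\,ds=\operatorname{tr}\omega_j(u)=\Pr(J=j|U=u).$$

Let $0\le E\le I$ and $t=\operatorname{tr}E\rho$. Since $0\le\rho_j(y)\le\rho$, we have $\operatorname{tr}E\rho_j(y)\ge(\operatorname{tr}\rho_j(y)-1+t)_+$. Hence
$$\operatorname{tr}E(\lambda\rho-\omega_j)\le\int_{1-t}^1(\lambda-a_{j,s})\,ds\le\int_0^1(\lambda-a_{j,s})_+\,ds.$$
The maximum of the left side over $E$ is $\operatorname{tr}(\lambda\rho-\omega_j)_+$. Apply Lemma 1 to the matrices $(\omega_j,\rho)$ and to the scalars $(a_{j,s},1)$. This gives
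$$H(J|Q,U=u)=-\sum_jD(\omega_j(u)\|\rho)\ge\sum_j\int_0^1\eta(a_{j,s}(u))\,ds.\tag{11}$$

We now use the device of Modica and Mortola [20]. If $a(u)=\Pr(u+\sigma V_1\in\mathcal B)$ and $e$ is a unit vector, then
$$\sigma\,\partial_ea=\mathbb E\big[\langle V_1,e\rangle\mathbf 1_{\mathcal B}(u+\sigma V_1)\big]\le\Phi'(\Phi^{-1}(a)),$$
because a half-space maximizes this expectation among sets of given probability. Define
$$\Psi(a)=\frac1\tau\int_{-\infty}^{\Phi^{-1}(a)}\eta(\Phi(z))\,dz,\qquad f_j=\int_0^1\Psi(a_{j,s})\,ds.$$
Then $\tau\sigma|\nabla\Psi(a)|\le\eta(a)$, and (11) yields
$$\sum_j\int|\nabla f_j|\,d\gamma\le\frac{H(J|U,Q)}{\tau\sigma}.$$
The $f_j$ take values in $[0,1]$. By compactness for functions of bounded variation, a subsequence converges in $L^1(\gamma)$ to functions $\pi_j$ with $\operatorname{Per}(\pi)\le b$.

The function $\Psi(a)-a$ is continuous and vanishes at $0$ and $1$. So for each $\zeta>0$ we have $|\Psi(a)-a|\le\zeta+c_\zeta\eta(a)$. By (11), $f_j-\Pr(J=j|U=\cdot)\to0$ in $L^1(\gamma)$, which proves the first claim.

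For deterministic rules, $a_{j,s}=\Pr(J=j|U=\cdot)$ for every $s$. Then (11) forces $\eta(\pi_j)=0$ almost everywhere, so $\pi$ is a partition. ∎

### D. Proof of Lemma 6

We first prove a dimension-free inequality. Let $\xi$ be standard Gaussian, let $J$ be drawn from $\pi(\xi)$, and let the $v_j$ be unit vectors. Then
$$\theta\,\mathbb E\langle v_J,\xi\rangle_+\le\operatorname{Per}(\pi)+c_\theta.\tag{12}$$
This holds with $\theta=1$ for soft partitions, and with any $\theta\in[1,\sqrt2)$ for partitions. The constant depends only on $\theta$.

For $\theta=1$, use the field $f(\xi)=v_j\min(1,\langle v_j,\xi\rangle_+)$ in Definition 3, which is allowed by approximation. It satisfies $\langle\xi,f\rangle-\operatorname{div}f\ge\langle v_j,\xi\rangle_+-2$. Summing over $j$ gives (12).

For a partition, discard null cells and order the measures as $\mu_1\ge\dots\ge\mu_q$, with $\mu_{q+1}=0$. Let $e_j$ be the expected maximum of $j$ independent standard normals. We claim that
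$$\operatorname{Per}(\pi)\ge\sqrt2\sum_j\mu_je_j.\tag{13}$$
This is trivial for $q=1$. Otherwise, add unused coordinates and apply Lemma 2. Let $J^*$ be the label of the minimizing partition. On the boundary of its $j$th cell, the outer normal has $j$th coordinate $-1/\sqrt2$. By the divergence theorem, its perimeter is $\sqrt2\,\mathbb E\xi_{J^*}$.

Draw an independent index $R$ with $\Pr(R=l)=l(\mu_l-\mu_{l+1})$, and let $J'=\arg\max_{i\le R}\xi_i$. Both $J'$ and $J^*$ have law $\mu$, and $\xi_{J^*}+w_{J^*}\ge\xi_{J'}+w_{J'}$. Thus
$$\mathbb E\xi_{J^*}\ge\mathbb E\xi_{J'}=\mathbb Ee_R\ge\mathbb Ee_{J'},$$
which proves (13).

For $\lambda>1$, put $b_j=\lambda\sqrt{2\log j}$. Since $e_j\sim\sqrt{2\log j}$,
$$\mathbb E\langle v_J,\xi\rangle_+\le\mathbb Eb_J+\sum_j\mathbb E(\langle v_j,\xi\rangle-b_j)_+\le\lambda^2\mathbb Ee_J+c_\lambda+\sum_{j\ge1}j^{-\lambda^2}.$$
With (13), this gives (12) for $\theta=\sqrt2/\lambda^2$.

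We next apply (12) locally. Fix $\delta\in(0,1)$ and let $\xi'$ be standard Gaussian, independent of $(U,J)$. The vectors
$$U_0=\sqrt{1-\delta}\,U-\sqrt\delta\,\xi',\qquad\xi=\sqrt\delta\,U+\sqrt{1-\delta}\,\xi'$$
are independent standard Gaussians. Given $U_0$, the label is drawn from $\xi\mapsto\pi(\sqrt{1-\delta}\,U_0+\sqrt\delta\,\xi)$. By scaling and Fubini's theorem, the mean perimeter of this soft partition is $\sqrt\delta\operatorname{Per}(\pi)$.

Write $t_j=|t_j|v_j$ with $|v_j|=1$. Put $c=\langle v_J,U\rangle/|U|$ and $u_j=v_j-\langle v_j,U_0\rangle U_0/k$. As $k\to\infty$, the ratios $|U|^2/k$ and $|U_0|^2/k$ tend to one in probability, and $\langle U_0,\xi\rangle/k$ tends to zero. Moreover, $\langle v_J,\xi'\rangle$ is standard normal. Hence, in probability and uniformly in $\pi$ and the $t_j$,
$$\frac{\langle u_J,\xi\rangle}{\sqrt{\delta k}}-c\to0,\qquad|u_J|^2-\big(1-(1-\delta)c^2\big)\to0.$$

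Let $r=c_+/\sqrt{1-(1-\delta)c^2}$, which lies in $[0,\delta^{-1/2}]$. Apply (12) given $U_0$, with the unit vectors $u_j/|u_j|$, and average. Since $r$ is bounded and the integrand in (12) is nonnegative,
$$\operatorname{Per}(\pi)/\sqrt k\ge\theta\,\mathbb Er-o(1).$$
On the other hand, $2\langle t_J,U\rangle-|t_J|^2\le c_+^2|U|^2$ and $c_+^2=r^2/(1+(1-\delta)r^2)$. Therefore
$$1-\frac{\mathbb E|t_J-U|^2}k\le\mathbb E\frac{r^2}{1+r^2}+\frac\delta{1-\delta}+o(1).$$
The expression in the lemma is thus at most $F(\theta\nu)+\delta/(1-\delta)+o(1)$. Let $\delta\to0$ and, for partitions, $\theta\to\sqrt2$. The function $F$ is convex and hence continuous on $(0,\infty)$, so the lemma follows. ∎

### E. Proof of Corollary 2

We mask the feedback so that the encoder learns all coordinates of $U$ only after its first $k$ inputs. A block has three groups of $k$ scalar uses, with total mean energy $kp$. Let $U,G,V,G_1,G_2,G_3$ be independent standard Gaussian vectors. For large $\Lambda\ge1/p$, take the forward and feedback noises to be
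$$(\varepsilon U,\ \Lambda G_1,\ U+\varepsilon G)\quad\text{and}\quad(\varepsilon\sigma'V+\Lambda G_2,\ \Lambda^3G_2,\ \Lambda G_3),$$
where $\sigma'^2=\sigma^2-(\varepsilon\Lambda)^{-2}>0$. Water-filling gives the same value per block as before.

Let $O_1,O_2,O_3$ be the values of $Z-X$ in the three groups. After the second group, the encoder knows
$$N=(O_1-\Lambda^{-2}O_2)/\varepsilon=U+\sigma'V-G_1/(\varepsilon\Lambda).$$
The triple $(U,G,N)$ has the same law as in Section IV. The schemes there use feedback only through $N$, so they apply with the second group idle. For the objective of (1), note that the idle outputs and the feedback noise together determine $N-U$. All three lower bounds carry over.

Each input is independent of the coordinate of $U$, $G_1$ or $G$ that first enters at its own time. So (5) holds for a block, with the second group adding at most $\mathcal E/(2\Lambda^2)$, where $\mathcal E$ is the block energy. This gives the upper bound on $C^{\rm ns}$.

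For the other two bounds, consider $\Xi=(U,G,N,G_1,O_1/\Lambda,O_3/\Lambda)$, which determines all noises of the block. As $\Lambda\to\infty$, its covariance tends to a nonsingular matrix $K$. Under $K$, the last three components are independent of each other and of $(U,G,N)$. For large $\Lambda$ we can therefore write $\Xi=\Xi_0+\Xi_1$, with independent Gaussian terms and $\operatorname{Cov}\Xi_1=(1-p^2)K$.

Reveal $\Xi_0$ to both terminals and subtract its contribution from the outputs. Include in $Q_b$ the last two components of $\Xi_1$ and the first $k$ inputs. Then $Q_b$ determines $O_1$ and $O_3$, and it is independent of the first four components of $\Xi_1$. Later inputs depend on these four components only through the $N$ component.

The second group now adds at most $\mathcal E/(2(1-p^2)\Lambda^2)$ to the information. After division by $\sqrt{1-p^2}$, the other two groups form exactly the pair analyzed in the converse of Theorem 2, with energy at most $\mathcal E/(1-p^2)$. Averaged over blocks, both changes cost $o(p)$. The upper bounds therefore carry over.

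For the last claim take $\nu=1/\sqrt8$. Then $F(\sqrt2\nu)=0$ and $0<F(\nu)<1$. ∎

## References

[1] C. Li and N. Elia, "Upper bound on the capacity of Gaussian channels with noisy feedback," *Allerton Conference*, 2011; arXiv:1201.1588.

[2] T. M. Cover and S. Pombra, "Gaussian feedback capacity," *IEEE Trans. Inf. Theory*, vol. 35, 1989.

[3] Y.-H. Kim, "Feedback capacity of stationary Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[4] D. Fay and O. Sabag, "Feedback capacity of stationary Gaussian channels: An optimal Schalkwijk–Kailath scheme," arXiv:2609.12069.

[5] Z. Chance and D. J. Love, "A noisy feedback encoding scheme for the Gaussian channel," *ICASSP*, 2010.

[6] C. Li and N. Elia, "Bounds on the achievable rate of noisy feedback Gaussian channels under linear feedback coding scheme," *ISIT*, 2011.

[7] C. H. Bennett, P. W. Shor, J. A. Smolin and A. V. Thapliyal, "Entanglement-assisted classical capacity of noisy quantum channels," *Phys. Rev. Lett.*, vol. 83, 1999.

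[8] W. Matthews, "A linear program for the finite block length converse of Polyanskiy–Poor–Verdú via nonsignaling codes," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[9] Y. Yao and S. A. Jafar, "Virtual signaling of CSIT via non-signaling assistance," arXiv:2506.17803.

[10] Y. Yao and S. A. Jafar, "Non-signaling assisted capacity of a classical channel with causal CSIT," arXiv:2602.11568.

[11] Y. Yao and S. A. Jafar, "Quantum entanglement assistance improves the capacity and activates the zero-error capacity of classical channels with causal CSIT," arXiv:2603.20416.

[12] G. Kindler, R. O'Donnell, A. Rao and A. Wigderson, "Spherical cubes and rounding in high dimensions," *FOCS*, 2008.

[13] R. Cleve, P. Høyer, B. Toner and J. Watrous, "Consequences and limits of nonlocal strategies," *Conference on Computational Complexity*, 2004.

[14] E. Milman and J. Neeman, "The Gaussian double-bubble and multi-bubble conjectures," *Ann. of Math.*, vol. 195, 2022; Theorem 1.1 and Lemma 2.1 of the preprint "The Gaussian multi-bubble conjecture," arXiv:1805.10961.

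[15] P. E. Frenkel, "Integral formula for quantum relative entropy implies data processing inequality," *Quantum*, vol. 7, 1102, 2023.

[16] M. Hayashi and H. Nagaoka, "General formulas for capacity of classical-quantum channels," *IEEE Trans. Inf. Theory*, vol. 49, 2003.

[17] U. Erez, S. Shamai and R. Zamir, "Capacity and lattice strategies for canceling known interference," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[18] G. C. Shephard, "Combinatorial properties of associated zonotopes," *Canad. J. Math.*, vol. 26, 1974.

[19] J. Møller, "Random tessellations in $\mathbb R^d$," *Adv. Appl. Probab.*, vol. 21, 1989.

[20] L. Modica and S. Mortola, "Un esempio di Γ-convergenza," *Boll. Un. Mat. Ital. B*, vol. 14, 1977.
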